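\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{On the slow convergence of random perturbations of the gradient flow: the worst case under the strong saddle condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Hu and Li bounded by $O(\ln(\eps^{-1}))$ the time in which a gradient flow with noise of size $\eps$ approaches a minimizer of a fixed Morse function with the strong saddle property. We determine how much of this survives uniformly in the function. We take the worst case over coercive functions with one local minimum, in a fixed dimension $n\geq 17$, with fixed (sufficiently generous) saddle constants and bounds on two derivatives, and with no bound on the third derivative. For constant isotropic noise the worst expected time has order $\eps^{-2}$. For a certain constant, nondegenerate, diagonal noise it is $\exp(\Theta(\eps^{-2}))$. Both lower bounds come from the same function, which depends on $\eps$ and has no critical point except its minimizer. The main step is the construction of a potential on $\R^{16}$ that has a bounded Hessian, no critical point and a uniformly negative Hessian eigenvalue everywhere, and that nevertheless confines a nondegenerate diffusion. The exponential lower bound extends to the stochastic gradient iteration with Gaussian noise.
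\end{abstract}

\section{Introduction}

\subsection{Setup and the main results}

Let $F:\R^n\to\R$ be smooth, with bounded gradient and Hessian, and consider
\begin{equation}\label{Eq:SDE}
dY^\eps_t=-\nabla F(Y^\eps_t)\,dt+\eps\sigma(Y^\eps_t)\,dW_t\ ,\qquad Y_0^\eps=x\ .
\end{equation}
We call $\sigma$ \emph{admissible} if it is bounded, of class $\mathbf{C}^{(2)}$ with bounded first derivatives, and $\sigma\sigma^T$ is uniformly positive definite. For a local minimizer $x^*$ and a fixed accuracy $0<e_0\leq 1$, put
$$
T_x^\eps=\inf\{t\geq 0: F(Y_t^\eps)\leq F(x^*)+e_0\}\ .
$$

Building on Kifer \cite{Kifer} and Bakhtin \cite{Bakhtin}, Yang, Hu and Li \cite{YHL} studied this time for a fixed Morse function with the strong saddle property. Under a linearization assumption, and conditionally on convergence to $x^*$, they bound $\E T_x^\eps$ asymptotically by $(k/\gamma_1)\ln(\eps^{-1})$. Here $k$ is the number of saddles and $\gamma_1$ is a lower bound for their instability.

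Their statement is a limit as $\eps\to0$. One would like to improve it to an estimate at a given noise level, with constants that depend only on the quantities bounded in the hypotheses. We find the best estimates of this kind. They are far from logarithmic, and they depend on the shape of the noise, which plays no role in the bound of \cite{YHL}. The class of functions is defined in Section 1.2, and the precise statement is Theorem \ref{Thm:Main}.

\paragraph{Main Result.}
\textit{Let $n\geq17$ and let $L$ be a large constant. Let $\mathcal T_\sigma(\eps)$ be the supremum of $\E T_x^\eps$ over the strong saddle functions of class $\mathcal F(n,L)$ and over $|x-x^*|\leq L$. As $\eps\to0$, every admissible $\sigma$ satisfies $c\eps^{-2}\leq\mathcal T_\sigma(\eps)\leq\exp(C\eps^{-2})$. Both extremes occur:}
$$
\mathcal T_I(\eps)=\Theta(\eps^{-2})\ ,\qquad \mathcal T_{\sigma_*}(\eps)=\exp(\Theta(\eps^{-2}))\ ,
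$$
\textit{where $\sigma_*=\mathrm{diag}(H^2,1,\dots,1)$ and $H$ is an absolute constant. All the lower bounds are attained by one function $F_\eps$, whose only critical point is $x^*$.}

\

On $F_\eps$, multiplying the noise in one coordinate by a constant thus turns a polynomial time into an exponential one. The latter is on the scale of the escape time from a spurious local minimum of depth one, although $F_\eps$ has neither a spurious minimum nor a saddle.

The function $F_\eps$ depends on $\eps$, and its third derivatives are bounded only by $C/\eps$. The result therefore does not contradict the limit theorem of \cite{YHL}. It shows that no threshold for $\eps$ in terms of $n$, $k$, $\sigma$, the saddle constants and the first two derivatives makes that theorem effective.

\subsection{Strong saddle condition}

The following notion is that of \cite{YHL}. It refines the strict saddle property of \cite{Ge}.

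\begin{definition}\label{Def:Strong}
A smooth Morse function $F$ has the strong saddle property with constants $\gamma_1,\gamma_2,\gamma_3>0$ if
$$
|\nabla F(x)|<\gamma_2\quad\Longrightarrow\quad|\lmin(\nabla^2F(x))|\geq\gamma_1\ ,
$$
and if, at each critical point other than a local minimizer, all eigenvalues of $\nabla^2F$ have modulus at least $\gamma_3$.
\end{definition}

We measure all the hypotheses by one number. We also exclude competing minima and escape to infinity, which would be trivial causes of slow convergence.

\begin{definition}\label{Def:Class}
For $L\geq1$, the class $\mathcal F(n,L)$ consists of the smooth Morse functions $F$ on $\R^n$ such that
\begin{itemize}
\item[(i)] $|\nabla F|\leq L$ and $\|\nabla^2F\|\leq L$;
\item[(ii)] $F$ has the strong saddle property with $\gamma_1=\gamma_2=\gamma_3=1/L$;
\item[(iii)] $F$ has exactly one local minimizer $x^*$, and $\langle\nabla F(x),x-x^*\rangle\geq|x-x^*|/L$ whenever $|x-x^*|\geq L$.
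\end{itemize}
\end{definition}

By (iii), $x^*$ is the global minimizer. Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $\eps$. We write $f\asymp g$ for $cg\leq f\leq Cg$.

\subsection{An attracting valley with negative curvature}

A function with $\lmin(\nabla^2F)\leq-\gamma$ falls by an amount of order $\gamma R^2$ within distance $R$ of every point. A nondegenerate diffusion will sooner or later take such a descent, for each $R$. A trap must therefore bring the process back after falls of all sizes, and must then restore the lost height. Our construction has three parts.

The floor of the trap is a curve so crumpled that moving its parameter $s$ by $R^2$ moves the point by only about $R$. Along it a function with bounded Hessian can fall by $R^2$ within distance $R$ while its gradient stays small. This is the phenomenon behind Whitney's example \cite{Whitney}. Our curve follows Assouad's embedding method \cite{Assouad}. The coordinates around it are a smooth relative of the bi-Lipschitz models of Grushin spaces in \cite{Seo,Wu,RomneyVellis}. We need bounds on higher derivatives, so we give a direct proof.

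Negative curvature comes from an unstable coordinate $r$. At every scale we add patches of slanted ripples. They use the descent along $s$ to push $r$ back towards zero, and they keep a negative Hessian eigenvalue at each point. This is the part that reconciles trapping with the strong saddle property.

Finally, one coordinate with stronger noise drives a ratchet, which carries the process back up the floor. Rectifying unequal temperatures in this way is a classical idea; see \cite{Reimann}.

\subsection{Relation with statistical machine learning}

Stochastic gradient descent (SGD) with step size $\beta$ is modeled in \cite{YHL} by
\begin{equation}\label{Eq:SGD}
dX_t=-\beta\nabla F(X_t)\,dt+\beta\sigma(X_t)\,dW_t\ .
\end{equation}
This is \eqref{Eq:SDE} with $\eps=\sqrt\beta$, slowed down by the factor $\beta$. The resulting time $O(\beta^{-1}\ln\beta^{-1})$ is compared there with the time of order $\beta^{-2}$ obtained by Ge, Huang, Jin and Yuan \cite{Ge}. By Corollary \ref{Cor:SGD}, $\beta^{-2}$ is the exact worst case over $\mathcal F(n,L)$ for isotropic noise, and no polynomial bound holds for general nondegenerate noise.

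The non-asymptotic results on saddle escape in \cite{Ge,Jin}, and those for Langevin dynamics in \cite{ZLC,CDT}, assume a Lipschitz Hessian (in \cite{ZLC}, for a function uniformly close to the objective). They take the noise small in terms of the Lipschitz constant. Our isotropic upper bound needs no such constant, though we do not track its dependence on $n$. Like \cite{ZLC}, it goes through a functional inequality on the complement of the target.

The examples of slow escape known to us have other causes. That of Du et al.\ \cite{Du} concerns gradient descent without noise, and its time is exponential in the dimension. Ziyin et al.\ \cite{Ziyin} make SGD converge to a local maximum by means of noise that vanishes there. Guan and So \cite{GuanSo} prove oracle lower bounds for deterministic algorithms when only the gradient is Lipschitz. It is also known that anisotropic noise puts SGD out of equilibrium \cite{ChaudhariSoatto} and can help it leave sharp minima \cite{Zhu}. We know of no earlier example in which nondegenerate noise is trapped for an exponential time under a uniform strict saddle condition in fixed dimension.

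\

Section 2 constructs the trap at unit scale. Section 3 places a small copy of it in a function of class $\mathcal F(n,L)$, proves the upper bounds, and ends with the main theorem and its consequence for SGD.

\section{Analysis of a trap without critical points}

For a potential $\cG$ on $\R^{16}$ and a deterministic initial point, we consider
\begin{equation}\label{Eq:Z}
dZ_t=-\nabla\cG(Z_t)\,dt+\Sigma_t\,dW_t\ .
\end{equation}

\begin{theorem}\label{Thm:Trap}
There are a smooth function $\cG:\R^{16}\to\R$ and a constant $H>1$ with the following properties.

(i) The second and third derivatives of $\cG$ are bounded, and everywhere
$$
|\nabla\cG|\geq c\ ,\qquad\lmin(\nabla^2\cG)\leq-c\ .
$$
Moreover, there is a smooth function $q(Z)\asymp1+|Z|^2$, with bounded second and third derivatives, such that $|\nabla q|\leq C|\nabla\cG|$.

(ii) If $\Sigma_t$ is bounded and progressively measurable, and $W$ has any finite dimension, then
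$$
\E\sup_{t'\leq t}|Z_{t'}|^2\leq C(1+|Z_0|^2+t)\ .
$$

(iii) If $\Sigma_t=H^{-1}\mathrm{diag}(H^2,1,\dots,1)$, then $\sup_t\E\exp(c|Z_t|^2)<\infty$, and for all $t,R>0$,
$$
\Prob\Big(\sup_{t'\leq t}|Z_{t'}|\geq R\Big)\leq C(1+t)\exp(C|Z_0|^2-cR^2)\ .
$$
\end{theorem}

The proof rests on three lemmas, one for each part described in Section 1.3. For $(y,r)\in\R^{12}\times\R$ we write
$$
N=(|y|^2+r^2)^{1/2}\ ,\qquad\rho=(1+N^2)^{1/2}\ .
$$
The symbols $\partial_s,\partial_y,\partial_r$ denote partial derivatives in the coordinates $(s,y,r)$ of the next lemma. Partial derivatives of a function $f$ in the Euclidean coordinates $(x,r)$ are written $\nabla_xf$ and $f_r$.

\begin{lemma}\label{Lm:Coordinates}
There is a smooth diffeomorphism $(x,r)\mapsto(s,y,r)$ from $\R^{13}\times\R$ onto $\R\times\R^{12}\times\R$ such that

(a) $\rho^{-2}ds^2+|dy|^2+dr^2\asymp|dx|^2+dr^2$, and $\|\nabla^ms\|\leq C\rho^{2-m}$, $\|\nabla^my\|\leq C\rho^{1-m}$ for $m=1,2,3$;

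(b) $\big|\nabla_xs\cdot\nabla_x|y|^2\big|\leq C|y|^2$ everywhere, while on $\{N<10\}$ we have $\nabla_xs\cdot\nabla_x|y|^2=0$ and $s_r=0$;

(c) $|s|+\rho^2\asymp1+|x|^2+r^2$.
\end{lemma}

\textit{Proof.} \textit{Step 1: curves.} Identify $\R^{12}$ with $\mathbb C^6$, with basis $\mathbf e_m$ indexed modulo $6$, and write $\R^{13}=\R^{12}\oplus\R\mathbf n$. Fix a large number $\nu$ and put $\Lambda=\nu^{3/2}$, $R_j=\Lambda^j$. For $j\geq0$ and $0\leq\alpha\leq1$ define
$$
\Gamma_j(s)=\sum_{m\geq3j}R_{\lfloor m/3\rfloor}\big(e^{is/\nu^m}-1\big)\mathbf e_m\ ,\qquad
\Gamma^\alpha=(1-\alpha)\Gamma_1+\alpha\Gamma_0\ .
$$
The series converge locally uniformly, and all derivatives of positive order are bounded. Let $\mathcal D$ be the similarity with $\mathcal D\mathbf e_m=\Lambda\mathbf e_{m+3}$ and $\mathcal D\mathbf n=\Lambda\mathbf n$, complex linear on $\mathbb C^6$. Then $\Gamma_j(s)=\mathcal D^j\Gamma_0(s/R_j^2)$.

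Suppose $|s-s'|>1/\nu$. Choose $m\geq0$ with $|s-s'|\nu^{-m}\in(1/\nu,1]$ and let $R=R_{\lfloor m/3\rfloor}$. In the $\mathbf e_m$ coordinate of $\Gamma_0(s)-\Gamma_0(s')$, the term of index $m$ has modulus at least $0.9R/\nu$. The terms of indices $m\pm6l$ have modulus at most $2R\nu^{-3l}$. Hence
\begin{equation}\label{Eq:Chord}
|\Gamma_0(s)-\Gamma_0(s')|\geq R/(2\nu)\geq1/(2\nu)\ .
\end{equation}
If $|s-s'|>\nu^2$, then $m\geq3$ and the same estimate holds for every $\Gamma^\alpha$. In particular these curves are proper. If $|s-s'|\leq\nu^2$, the $\mathbf e_3$ coordinate gives $|\Gamma^\alpha(s)-\Gamma^\alpha(s')|\geq|s-s'|/(2\Lambda)$. Thus, uniformly in $\alpha$,
\begin{equation}\label{Eq:Chord2}
|\Gamma^\alpha(s)-\Gamma^\alpha(s')|\geq c\min(1,|s-s'|)\ .
\end{equation}

\textit{Step 2: tubes.} For a curve $\Gamma$ in $\R^{12}$ with unit tangent $\mathbf t$, let
$$
E_\Gamma(s,y)=\Gamma(s)+y+\langle y,\mathbf t(s)\rangle(\mathbf n-\mathbf t(s))\ ,\qquad E_j=E_{\Gamma_j}\ .
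$$
For fixed $s$ this is an isometry of $\R^{12}$ onto the normal hyperplane at $\Gamma(s)$ in $\R^{13}$. Call a map a \emph{uniform embedding} if it is a diffeomorphism onto an open set, and it and its inverse have bounded derivatives of each positive order.

Let $\kappa=1/(12\nu)$. We claim that $E_0$ is a uniform embedding of $\{|y|<3\kappa\}$. For large $\nu$ we have $0.9\leq|\Gamma_0'|\leq1.1$ and $|\Gamma_0''|\leq1.1$. So $\langle\partial_sE_0,\mathbf t\rangle\geq1/2$, which bounds the Jacobian from below. If $E_0(s,y)=E_0(s',y')=x$, then $|s-s'|\leq1/\nu$ by \eqref{Eq:Chord}. The function $|x-\Gamma_0(\cdot)|^2$ is strictly convex between $s$ and $s'$ and is critical at both. Hence $s=s'$ and $y=y'$, and the claim follows.

By scaling, $E_j$ embeds $\{|y|<3\kappa R_j\}$, and there $|y|$ is the distance from $E_j(s,y)$ to $\Gamma_j$. By \eqref{Eq:Chord2} and the same argument, there is $\kappa_0\in(0,\kappa)$ such that the maps $E_{\Gamma^\alpha}$ are uniform embeddings of $\{|y|<3\kappa_0\}$, uniformly in $\alpha$.

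\textit{Step 3: passing from one scale to the next.} Let $(\alpha(a),b(a))$, $0\leq a\leq1$, run smoothly along the polygon with successive vertices $(0,1)$, $(0,\kappa_0/\kappa)$, $(1,\kappa_0/\kappa)$, $(1,1)$. Then
$$
\phi_a(s,y)=E_{\Gamma^{\alpha(a)}}(s,b(a)y)\ ,\qquad|y|<3\kappa\ ,
$$
is a path of uniform embeddings from $E_1$ to $E_0$. Since $|\Gamma_0-\Gamma_1|\leq2\sqrt3$, all their images lie within distance $4$ of $\Gamma_1$. We take $\nu$ so large that $\kappa\Lambda>8$.

We now use the usual isotopy extension. Take a smooth cutoff $\zeta(y)$, equal to $1$ for $|y|\leq\kappa$ and to $0$ for $|y|\geq2\kappa$. Consider the time dependent vector field that equals $\zeta(y)\partial_a\phi_a(s,y)$ at $\phi_a(s,y)$ and vanishes elsewhere. It is smooth and bounded together with all its derivatives. Its flow $\Theta_a$ is the identity outside the $4$-neighborhood of $\Gamma_1$, and $\Theta_a\circ E_1=\phi_a$ for $|y|\leq\kappa$. The derivatives of positive order of $\Theta_a(x)$ and $\Theta_a^{-1}(x)$ in $(a,x)$ are bounded. Put $\Theta_a^j=\mathcal D^j\Theta_a\mathcal D^{-j}$.

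\textit{Step 4: gluing.} Let $a:\R\to[0,1]$ be smooth, equal to $1$ on $[-\kappa,\kappa]$ and to $0$ outside $[-2\kappa,2\kappa]$. Let $B_j=\{|y|<\kappa R_j,\ |r|<\kappa R_j\}$ and define
$$
x=E_0(s,y)\ \text{ on }B_0\ ,\qquad x=\Theta^j_{a(r/R_j)}\big(E_{j+1}(s,y)\big)\ \text{ on }B_{j+1}\setminus B_j\ .
$$
The $j$-th formula equals $E_j$ on $\overline{B_j}$ and equals $E_{j+1}$ near $\partial B_{j+1}$. So $x$ is a smooth function of $(s,y,r)$.

Fix $r$, and let $\mathcal N_j$ be the open $\kappa R_j$-neighborhood of $\Gamma_j$. For the least $j$ with $|r|<\kappa R_j$, our map sends $\{|y|<\kappa R_j\}$ bijectively onto $\mathcal N_j$. For this and every larger $j$, it sends $\{\kappa R_j\leq|y|<\kappa R_{j+1}\}$ bijectively onto $\mathcal N_{j+1}\setminus\mathcal N_j$. The sets $\mathcal N_j$ exhaust $\R^{13}$ because $\Gamma_j(0)=0$. We have therefore a diffeomorphism, and it fixes the origin.

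On $B_{j+1}\setminus B_j$ we have $\rho\asymp R_j$. There the map from $(s/R_j^2,y/R_j,r/R_j)$ to $(x/R_j,r/R_j)$ is independent of $j$ up to isometries. This gives (a). On $B_0$, and on the part of $B_{j+1}\setminus B_j$ where $|y|<\kappa R_j$, the map has the form $x=E_\Gamma(s,by)$ for fixed $r$. Then $\nabla_x|y|^2=2b^{-2}(x-\Gamma(s))$ is tangent to the level set of $s$. At all other points $|y|\geq c\rho$, and the inequality in (b) follows from (a). Multiplying $y$ and $r$ by $10/\kappa$ makes $B_0$ contain $\{N<10\}$ and completes (b).

By (a), the function $R=(s^2+\rho^4)^{1/4}$ is Lipschitz in $(x,r)$. Also by (a), the coordinate polygon $(0,0,0)$, $(0,0,R)$, $(s,0,R)$, $(s,y,r)$ has Euclidean length at most $CR$. These two facts give (c). $\square$

\

\begin{lemma}\label{Lm:Valley}
There are $\lambda\in(0,1]$ and a smooth function $G$ of $p=(x,z)\in\R^{13}\times\R$ such that, with the coordinates of Lemma \ref{Lm:Coordinates} evaluated at $r=\lambda z$,

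(i) the second and third derivatives of $G$ are bounded, $|\nabla G|\asymp\rho$, and $\lmin(\nabla^2G)\leq-c$;

(ii) the flow $S^t$ of $\dot p=-\nabla G(p)$ satisfies $N(S^tp)\leq\max\{Ce^{-ct}N(p),3\}$ for all $p$ and $t\geq0$.
\end{lemma}

\textit{Proof.} Until Step 4 we work in the variables $(x,r)$. This suffices for (i), which is unaffected by a fixed linear change of variables.

\textit{Step 1: definition.} Fix smooth functions $w,\chi$ of $(\xi,\hat y,\hat r)$, even in $\hat y$, with compact support in $(-2,2)\times\{|\hat y|<1\}\times(3/4,3)$. We require that $0\leq\chi\leq1$, that $\chi=1$ on $[-1,1]\times\{0\}\times[1,2]$, and that $w=-\xi^2/2$ near the support of $\chi$. Let $P$ be $1$-periodic in $\hat s$ and given for $0\leq\hat s\leq1$ by
$$
P(\hat s,\hat y,\hat r)=K\ell^2w(\xi,\hat y,\hat r)+\frac{\mu\eta}4\chi(\xi,\hat y,\hat r)\sin\frac{\hat s+A\hat r}{\eta}\ ,\qquad\xi=\frac{\hat s-3/16}{\ell}\ .
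$$
We call the second summand the ripple. Set
$$
G=\frac{|y|^2}2-\mu s-\frac K2r^2+\sum_{j\geq0}4^jP\Big(\frac s{4^j},\frac y{2^j},\frac{|r|}{2^j}\Big)\ .
$$
The parameters are chosen in the order $\mu,K,\ell,A,\eta,\lambda$. Of these, $K$ and $A$ are large and the others are small, with $\ell\leq1/32$.

The terms of the sum have disjoint supports. Indeed, the ranges of $|r|$ overlap only for consecutive indices. The $j$-th term requires $s/4^j\in(1/8,1/4)+\mathbb Z$, and the next one requires $s/4^j\in(1/2,1)+4\mathbb Z$. On the support of the $j$-th term, $\rho\asymp2^j$. If $K\ell$ and $\eta/\ell$ are small enough in terms of $\mu$, then
\begin{equation}\label{Eq:FirstDerivatives}
\mu/2\leq-\partial_sG\leq3\mu/2\ ,\qquad|\partial_yG-y|\leq\mu|y|\ .
\end{equation}
The second bound uses evenness in $\hat y$. By Lemma \ref{Lm:Coordinates}(a), $|\nabla G|\leq C\rho$ and the second and third derivatives of $G$ are bounded. The vector $\partial_s$ has length at most $C/\rho$, so \eqref{Eq:FirstDerivatives} gives $|\nabla G|\geq c\rho$.

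Call $\dot x=-\nabla_xG$, $\dot r=0$ the \emph{frozen flow}. We have $\nabla_xG=\partial_sG\,\nabla_xs+(D_xy)^T\partial_yG$. By \eqref{Eq:FirstDerivatives} and Lemma \ref{Lm:Coordinates}(a),(b), along this flow
\begin{equation}\label{Eq:yDecay}
\frac d{dt}\frac{|y|^2}2\leq-|(D_xy)^Ty|^2+C\mu|y|^2\leq-c|y|^2\ ,
\end{equation}
provided $\mu$ is small in terms of the constants of that lemma. This fixes $\mu$.

\textit{Step 2: negative curvature.} For a tangent vector $v$, let $\partial_v^2G$ be the second derivative along the straight line with velocity $v$ in the coordinates $(s,y,r)$. The chain rule gives
$$
\nabla^2G(v,v)=\partial_v^2G+\partial_sG\,\nabla^2s(v,v)+\partial_yG\cdot\nabla^2y(v,v)\ .
$$
Outside the supports of the ripples take $v=\partial_r$. Then $\partial_v^2G=-K+O(K\ell^2)$. On the support of the $j$-th ripple take $v=2^j\partial_s-A^{-1}\mathrm{sgn}(r)\partial_r$. The argument of the sine is constant along this line, and $w=-\xi^2/2$. Hence $\partial_v^2G\leq-K+O(\eta/\ell^2)$.

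In both cases $|v|\leq C$. By \eqref{Eq:FirstDerivatives}, the last two terms in the chain rule add up to at most a constant $C_0$ that depends only on Lemma \ref{Lm:Coordinates}. Take $K=C_0+2$, and then fix $\ell$ small. For all $A\geq1$ and all small $\eta$ we get $\nabla^2G(v,v)\leq-1$. This proves (i).

\textit{Step 3: the mean force on $r$.} By \eqref{Eq:yDecay}, the frozen flow preserves $\{y=0\}$. Consider an orbit in this set with $|r|\geq1$. On it
$$
\dot s=-\partial_sG\,|\nabla_xs|^2\asymp r^2\ .
$$
Fix $T_0$, independent of $A$ and $\eta$, such that $s$ gains at least $2r^2$ in time $T_0$. We claim that $A$ and $\eta$ can be chosen so that on every such orbit
\begin{equation}\label{Eq:Impulse}
\mathrm{sgn}(r)\int_0^{T_0}G_r\,dt\geq2|r|\ .
\end{equation}

Let $r\geq1$; the other case is the same. In this step the constants may depend on $\mu,K,\ell$, but not on $A$ or $\eta$. Let $h_j=\frac\mu4\chi\cos((\hat s+A\hat r)/\eta)$, evaluated at $\hat s=s/4^j$, $\hat y=0$, $\hat r=r/2^j$, and extended periodically like $P$. It vanishes except for at most two indices $j$, for which $2^j\asymp r$. On $\{y=0\}$ we have $G_r=\partial_rG+s_r\partial_sG$ and $|s_r|\leq Cr$. Therefore
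$$
G_r\geq-Cr+A\sum_j2^jh_j\ .
$$
Where $h_j\neq0$ we have $-\partial_sG=b-h_j+O(\eta)$, with $b=\mu-K\ell\,\partial_\xi w$. Since $K\ell$ is small, $|b-\mu|\leq\mu/8$. Changing the variable from $t$ to $\hat s$ gives
$$
\int_0^{T_0}h_j\,dt=\int\frac{4^j}{|\nabla_xs|^2}\Big(\frac{h_j}b+\frac{h_j^2}{b(b-h_j)}\Big)d\hat s+O(\eta)\ ,
$$
where the integral is over an interval of bounded length.

By Lemma \ref{Lm:Coordinates}(a), the factor $4^j/|\nabla_xs|^2$ is comparable to $1$ and has bounded derivative in $\hat s$. An integration by parts shows that the term $h_j/b$ contributes $O(\eta)$. The other term is nonnegative. For an index $j$ with $\hat r\in[1,2]$, the interval contains a whole period. It thus contains an interval of length $2\ell$ on which $\chi=1$, and the contribution is at least $c$ when $\eta\leq\ell$. We obtain
$$
\int_0^{T_0}G_r\,dt\geq(cA-C-CA\eta)\,r\ .
$$
Choosing $A$ large and then $\eta$ small proves \eqref{Eq:Impulse}.

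\textit{Step 4: the full flow.} Now the constants may depend on all parameters except $\lambda$. The gradient flow in $p=(x,z)$ is $\dot x=-\nabla_xG$, $\dot r=-\lambda^2G_r$. Denote initial values by a subscript $0$. The functions $\rho$, $y$ and $\nabla G$ are Lipschitz in $(x,r)$, and $|\nabla G|\leq C\rho$. By Gronwall's inequality, on $[0,T_0]$ the orbit stays within $C\lambda^2\rho_0$ of the frozen orbit, the distance being measured in $(x,r)$. With \eqref{Eq:yDecay} this yields, for $t\leq T_0$,
\begin{equation}\label{Eq:Slow}
\begin{gathered}
N(t)\leq N_0+C\lambda^2\rho_0\ ,\qquad|r(t)-r_0|\leq C\lambda^2\rho_0\ ,\\
|y(T_0)|^2\leq(1-c)|y_0|^2+C\lambda^4\rho_0^2\ .
\end{gathered}
\end{equation}

Let $N_0\geq2$, and let $c_1\leq1$ be a small constant. If $|y_0|\leq c_1|r_0|$, then $|r_0|\geq1$, and the orbit stays within $C(c_1+\lambda^2)|r_0|$ of the frozen orbit of $(s_0,0,r_0)$. For small $c_1$ and $\lambda$, \eqref{Eq:Impulse} then gives $|r(T_0)|\leq(1-\lambda^2)|r_0|$. Hence
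$$
N(T_0)^2\leq N_0^2-\lambda^2r_0^2+C\lambda^4\rho_0^2\ .
$$
If instead $|y_0|>c_1|r_0|$, then $N(T_0)^2\leq N_0^2-c|y_0|^2+C\lambda^2\rho_0^2$ by \eqref{Eq:Slow}. Fix $\lambda$ small. In both cases $N(T_0)\leq(1-c_2)N_0$ for some $c_2>0$.

We may also assume that the first inequality in \eqref{Eq:Slow} gives $N(t)\leq1.01N_0+0.01$. By induction, $N(iT_0)\leq\max\{(1-c_2)^iN_0,2.1\}$ for every initial point, and (ii) follows. $\square$

\

From now on gradients are taken in $p$. The bounds (a) and (c) of Lemma \ref{Lm:Coordinates} remain valid, and (b) gives
\begin{equation}\label{Eq:Orthogonal}
\nabla s\cdot\nabla N^2=0\quad\text{on }\{N<10\}\ .
\end{equation}

We now build the ratchet. Choose a smooth $D_0:\R\to\R$ such that $D_0'(U)=U$ outside $[1/2,4]$, $D_0'>0$ on $(0,\infty)$, and $D_0'(U)=5-2U$ on $[1,2]$. Put $D(U,V)=D_0(U)+(V-U)^2/2$. Then
\begin{equation}\label{Eq:Driver}
\langle(U,V),\nabla D\rangle\geq c(U^2+V^2)\ ,\qquad\partial_U^2D=-1\ \text{ for }1\leq U\leq2\ .
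\end{equation}
Fix three smooth cutoffs with values in $[0,1]$:
\begin{itemize}
\item $\omega$ has compact support in $(1,2)$ and equals $1$ on $[5/4,7/4]$;
\item $\zeta$ equals $1$ on $[0,25]$ and $0$ on $[36,\infty)$;
\item $\vartheta$ equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.
\end{itemize}
Let $g$ be smooth and $1$-periodic, with $g(0)=0$ and $g'\geq-1$. Then $|g|\leq1$, while $g'(0)$ can be as large as we wish. For $B>0$ define
$$
Q(U,V,p)=\omega(U)\,\zeta(N^2)\,\vartheta(|s|)\,g(|s|+BV)\ .
$$
Since $\rho$ is bounded on its support, $Q$ has bounded derivatives up to order three. Consider the system
\begin{equation}\label{Eq:Limit}
dU=-\partial_UD\,dt+dW^1\ ,\qquad\dot V=U-V\ ,\qquad\dot p=-\nabla G-\nabla_pQ\ ,
\end{equation}
in which $(U,V)$ acts on $p$ without feedback. Write $\bar\rho^{\,2}=\rho^2+U^2+V^2$.

\begin{lemma}\label{Lm:Ratchet}
One can choose $B$, $g$, constants $M,T_1>0$ and a compact set $\mathcal K\subset\R^{16}$ so that $\Psi=|s|+M\bar\rho^{\,2}$ has the following properties.

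(i) If $W^1$ is replaced by $0$ in \eqref{Eq:Limit}, then $\Psi(T_1)-\Psi(0)\leq-\bar\rho_0^{\,2}+C$ for every initial point.

(ii) For \eqref{Eq:Limit} itself, $\E\Psi(T_1)-\Psi(0)\leq-\bar\rho_0^{\,2}/2$ for every initial point outside $\mathcal K$.
\end{lemma}

\textit{Proof.} No constant in this proof depends on $B$ or $g$. While $N>6$, the point $p$ follows $S^t$. Applying Lemma \ref{Lm:Valley}(ii) from the last visit to $\{N\leq6\}$, or from time $0$ if there is none, we get $\rho(t)\leq Ce^{-ct}\rho_0+C$. By \eqref{Eq:Orthogonal}, wherever $s\neq0$,
\begin{equation}\label{Eq:sDot}
\frac d{dt}|s|=-\mathrm{sgn}(s)\nabla s\cdot\nabla G-\omega\zeta\,(\vartheta g'+\vartheta'g)|\nabla s|^2\leq C\rho^2\ .
\end{equation}
Thus, on every path,
\begin{equation}\label{Eq:sBound}
|s(t)|-|s_0|\leq C\rho_0^2+CT_1\qquad(0\leq t\leq T_1)\ .
\end{equation}
By \eqref{Eq:Driver}, $\E(U_t^2+V_t^2)\leq e^{-ct}(U_0^2+V_0^2)+C$, with or without the noise. Fix $M$ large. Then there is $C_1$ such that, for all large $T_1$,
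\begin{equation}\label{Eq:Crude}
\E\Psi(T_1)-\Psi(0)\leq-\bar\rho_0^{\,2}+C_1T_1\ .
\end{equation}
This proves (i), and it proves (ii) when $\bar\rho_0^{\,2}>2C_1T_1$. Assume from now on that $\bar\rho_0^{\,2}\leq2C_1T_1$.

By \eqref{Eq:Orthogonal}, the derivative of $N^2$ along \eqref{Eq:Limit} does not involve $g'$. So it is bounded by $C$ on $\{N\leq6\}$. Fix $t_1\leq1/4$ such that $N$ cannot pass from $3$ to $5$ in time $2t_1$. Let $\mathcal A$ be the event that
$$
|U|<1\ \text{ on }[1,T_1-2t_1]\ ,\qquad 5/4<U<7/4\ \text{ and }\ |V|<1\ \text{ on }[T_1-t_1,T_1]\ .
$$
On $\mathcal A$ the point $p$ follows $S^t$ during $[1,T_1-2t_1]$, and $N(1)\leq C\sqrt{T_1}$. Fix $T_1$ so large that Lemma \ref{Lm:Valley}(ii) gives $N(T_1-2t_1)\leq3$. Then $\omega=\zeta=1$ during $[T_1-t_1,T_1]$.

The event $\mathcal A$ is an open condition on the path $(U,V)$, which depends continuously on $(U_0,V_0,W^1)$. It is realized by some smooth $W^1$: steer $(U,V)$ to $(0,0)$ by time $1$, wait until $T_1-2t_1$, raise $U$ to $3/2$ in time $t_1$, and hold it there. Since Wiener measure has full support, $\Prob(\mathcal A)$ is positive. It is also lower semicontinuous in $(U_0,V_0)$. Hence $\Prob(\mathcal A)\geq c_3>0$ for all the initial points under consideration.

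On $\mathcal A$, during $[T_1-t_1,T_1]$, we have $1/4\leq\dot V\leq3$. If $|s|\leq2$ at some time in this interval, then $|s(T_1)|\leq C$ by \eqref{Eq:sDot}. Otherwise $\vartheta=1$ throughout. In that case, whenever $|s|+BV$ is an integer, its derivative is at most $C-cg'(0)+3B$. Given $B$, we choose $g$ to make this negative. Then $|s|+BV$ cannot cross an integer upwards, so $|s|$ loses at least $Bt_1/4-1$ during the interval.

If $|s_0|\geq Bt_1/4$, then in both cases \eqref{Eq:sBound} at time $T_1$ improves on $\mathcal A$ by at least $Bt_1/4-C$. So \eqref{Eq:Crude} improves by $c_3(Bt_1/4-C)$, which exceeds $C_1T_1$ for large $B$. This proves (ii) with $\mathcal K=\{\bar\rho^{\,2}\leq2C_1T_1,\ |s|\leq Bt_1/4\}$. $\square$

\

\textit{Proof of Theorem \ref{Thm:Trap}.} Write $Z=(u,v,p)\in\R\times\R\times\R^{14}$ and $(U,V)=(u,v)/H$. Set
$$
\cG(Z)=H^2D(U,V)+G(p)+Q(U,V,p)\ .
$$

(i) The bounds on the second and third derivatives are clear. If $U\notin(1,2)$, then $Q$ vanishes nearby and $G$ supplies a negative direction. If $U\in(1,2)$, then $\partial_u^2\cG=-1+O(H^{-2})\leq-1/2$ for large $H$.

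Next, $|\nabla\cG|\geq c\bar\rho$. Outside the support of $Q$ this follows from \eqref{Eq:Driver} and Lemma \ref{Lm:Valley}(i). On that support $\rho\leq7\leq7U$, and $|\nabla_{u,v}\cG|\geq cH|(U,V)|-C/H$, which suffices for large $H$.

Finally let $q=(s^2+\bar\rho^{\,4})^{1/2}$. Both $s$ and $\bar\rho^{\,2}$ have gradient $O(\bar\rho)$ and bounded second and third derivatives. Since $q\geq\bar\rho^{\,2}$, the same is true of $q$. Lemma \ref{Lm:Coordinates}(c) gives $q\asymp\Psi\asymp1+|Z|^2$ once $H$ is fixed.

(iii) We use a standard exponential drift argument; compare \cite{Hajek}. In the variables $\Xi=(U,V,p)$, equation \eqref{Eq:Z} differs from \eqref{Eq:Limit} by a drift of size $O(H^{-2})$ and by additive noise of size at most $H^{-1}$. Let $\Xi^\infty$ solve \eqref{Eq:Limit} and let $\Xi^0$ solve it without noise, both starting from $\Xi_0$. The drift of \eqref{Eq:Limit} is Lipschitz and is bounded by $C\bar\rho$. Put $W^*=1+\sup_{t\leq T_1+1}|W_t|$. Gronwall's inequality gives, for $t\leq T_1+1$,
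\begin{equation}\label{Eq:Compare}
|\Xi_t-\Xi_t^\infty|\leq CW^*/H\ ,\qquad|\Xi_t-\Xi_t^0|\leq CW^*\ ,\qquad|\Xi_t^0-\Xi_0|\leq C\bar\rho_0\ .
\end{equation}
Also
\begin{equation}\label{Eq:PsiLip}
|\Psi(\Xi')-\Psi(\Xi)|\leq C|\Xi'-\Xi|\big(\bar\rho(\Xi)+|\Xi'-\Xi|\big)\ .
\end{equation}
These constants do not depend on $H$.

Let $\Delta=\Psi(\Xi_{T_1})-\Psi(\Xi_0)$. For $\Xi_0\notin\mathcal K$, Lemma \ref{Lm:Ratchet}(ii) gives $\E\Delta\leq-\bar\rho_0^{\,2}/2+C\bar\rho_0/H$. We fix $H$ so that this is at most $-\bar\rho_0^{\,2}/4$ and (i) holds. Comparison with the deterministic point $\Xi^0_{T_1}$ gives $|\Delta-\E\Delta|\leq CW^*(\bar\rho_0+W^*)$. Consequently
\begin{equation}\label{Eq:Three}
\begin{gathered}
\E\Delta\leq-c\bar\rho_0^{\,2}\quad\text{and}\quad\Delta\leq-c\bar\rho_0^{\,2}+C(W^*)^2\qquad\text{if }\Xi_0\notin\mathcal K\ ,\\
|\Delta|\leq C(\bar\rho_0+W^*)^2\qquad\text{for all }\Xi_0\ .
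\end{gathered}
\end{equation}

The variable $W^*$ has Gaussian tails, so $\E\exp(\alpha C(W^*)^2)\leq e^{C'\alpha}$ for small $\alpha>0$. Let $\Xi_0\notin\mathcal K$. If $c\bar\rho_0^{\,2}\geq C'+1$, then $\E e^{\alpha\Delta}\leq e^{-\alpha}$. Otherwise $|\Delta|\leq C(W^*)^2$, and Taylor's formula gives $\E e^{\alpha\Delta}\leq1-c\alpha+C\alpha^2$. Fix $\alpha$ small. Using the last bound in \eqref{Eq:Three} on $\mathcal K$, we obtain for every initial point
$$
\E e^{\alpha\Psi(\Xi_{T_1})}\leq(1-c)e^{\alpha\Psi(\Xi_0)}+C\ .
$$
By the Markov property, $\E e^{\alpha\Psi(\Xi_{iT_1})}\leq e^{\alpha\Psi(\Xi_0)}+C$ for all $i$. Moreover, \eqref{Eq:Compare} gives
\begin{equation}\label{Eq:Block}
\sup_{t\leq T_1}|Z_t|^2\leq C\big(\Psi(\Xi_0)+(W^*)^2\big)\ .
\end{equation}
Hence, for all $i$,
$$
\E\exp\Big(c\sup_{iT_1\leq t\leq(i+1)T_1}|Z_t|^2\Big)\leq C\exp(C|Z_0|^2)\ .
$$
Markov's inequality and a union bound complete (iii).

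(ii) Now let $W^*=1+\sup_{t\leq T_1}|\int_0^t\Sigma\,dW|$, so that $\E(W^*)^2\leq C$. On $[0,T_1]$ the last two bounds in \eqref{Eq:Compare} still hold, and so does \eqref{Eq:Block}. By Lemma \ref{Lm:Ratchet}(i) and \eqref{Eq:PsiLip},
$$
\Delta\leq-\bar\rho_0^{\,2}+C+CW^*(\bar\rho_0+W^*)\leq C(W^*)^2\ .
$$
Sum this pathwise inequality over successive intervals of length $T_1$, apply \eqref{Eq:Block} on each of them, and take expectations. $\square$

\section{The general case: the worst landscape with one minimizer}

We first close up the trap without creating critical points. For $n\geq17$, write the points of $\R^n$ as $(X,\theta,X')\in\R^{16}\times\R\times\R^{n-17}$.

\begin{lemma}\label{Lm:Geometric}
(Geometric lemma) There are absolute constants $L_0,r_1,\eta_1>0$ with the following property. For $n\geq17$ and small $\eps$ there is $F_\eps\in\mathcal F(n,L_0)$ with exactly one critical point $x^*$, such that $|x^*|\leq L_0-1$ and $\|\nabla^3F_\eps\|\leq C/\eps$. On $\mathcal R=\{|X|<r_1,\ |\theta|<1\}$, with $\delta=H\eps$,
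\begin{equation}\label{Eq:Local}
F_\eps=\delta^2\cG(X/\delta)+\eta_1\theta^2/2+\sqrt{1+|X'|^2}\geq F_\eps(x^*)+2\ .
\end{equation}
\end{lemma}

\textit{Proof.} Put $f(X)=\delta^2\cG(X/\delta)$ and $q_\delta(X)=\delta^2q(X/\delta)$. By Theorem \ref{Thm:Trap}(i), these functions and their first two derivatives are bounded on each fixed ball, uniformly in $\delta\leq1$. Their third derivatives are $O(1/\delta)$. We also have
$$
\nabla f\neq0\ ,\qquad|\nabla q_\delta|\leq C|\nabla f|\ ,\qquad\lmin(\nabla^2f)\leq-c\ ,\qquad q_\delta\asymp\delta^2+|X|^2\ .
$$
Choose $r_1$ and $R$ such that, for small $\delta$, $q_\delta<1$ on $\{|X|\leq r_1\}$ and $q_\delta>2$ on $\{|X|\geq R\}$. Let $\chi$ now be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\varphi$ be smooth and convex, with $\varphi(t)=\max(t,0)$ for $|t|\geq1/4$. For $S\geq2$ and $\theta_1>0$ define
\begin{align*}
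F_0&=\theta+\varphi\Big(\tfrac12\sqrt{1+|X|^2+(\theta+\theta_1)^2}-\theta-\theta_1\Big)\ ,\\
\widetilde F&=\eta_1F_0+\chi(|X|/R)\chi(|\theta|/S)f(X)+\eta_1\chi(q_\delta(X))\chi(|\theta|)(\theta^2/2-\theta)\ .
\end{align*}
The function $F_0$ is convex, has bounded derivatives, and has a nondegenerate minimum at $(0,-\theta_1)$ with value $1/2-\theta_1$. We choose $\theta_1$ last, so large that $F_0=\theta$ near the box $\mathcal B=\{|X|\leq2R,\ |\theta|\leq2S\}$. There are three regions to examine.

On $\{|X|\leq R,\ |\theta|\leq S\}$ we have $|\nabla_X\widetilde F-\nabla f|\leq C\eta_1|\nabla f|$ and $\|\nabla_X^2\widetilde F-\nabla^2f\|\leq C\eta_1$, with $C$ independent of $S$. Fix $\eta_1$ small. Then this region has no critical point, and $\lmin(\nabla^2\widetilde F)\leq-c$ on it.

On the rest of $\mathcal B$ the last term of $\widetilde F$ vanishes. So $\partial_\theta\widetilde F\geq\eta_1-C/S\geq\eta_1/2$ once $S$ is large.

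Outside $\mathcal B$ we have $\widetilde F=\eta_1F_0$. By convexity its gradient is bounded away from zero, except on a small neighborhood of the minimizer where the Hessian is positive definite. Convexity also gives the radial inequality in Definition \ref{Def:Class}(iii).

Thus $\widetilde F\in\mathcal F(17,L_0)$ for some $L_0$ independent of $\delta$. Put $F_\eps=\widetilde F+\sqrt{1+|X'|^2}$. After enlarging $L_0$, this function has all the stated properties. The inequality in \eqref{Eq:Local} holds when $\theta_1$ is large. $\square$

\

The upper bound for isotropic noise rests on the next lemma. Negative curvature produces a Gaussian gain of weight within distance $R$, and this gain outweighs the polynomial growth of volume.

\begin{lemma}\label{Lm:Gap}
Let $n\geq1$ and $F\in\mathcal F(n,L)$. Put $J(z)=(F(\eps z)-F(x^*))/\eps^2$, $d\pi=e^{-2J}dz$ and $\Omega=\{J>e_0/\eps^2\}$. There are $C$ and $\eps_0$, depending only on $n,L,e_0$, such that for $\eps<\eps_0$,
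$$
\int\varphi^2\,d\pi\leq C\int|\nabla\varphi|^2\,d\pi\qquad\text{for all }\varphi\in C_c^\infty(\Omega)\ .
$$
\end{lemma}

\textit{Proof.} Note that $\|\nabla^2J\|\leq L$. With $\psi=\varphi e^{-J}$, integration by parts gives
$$
\int|\nabla\varphi|^2d\pi=\int\big(|\nabla\psi|^2+(|\nabla J|^2-\operatorname{tr}\nabla^2J)\psi^2\big)dz\geq\int(|\nabla J|^2-nL)\varphi^2d\pi\ .
$$
So, for $m=2\sqrt{nL}$,
\begin{equation}\label{Eq:Steep}
\int_{|\nabla J|\geq m}\varphi^2d\pi\leq\frac14\int\varphi^2d\pi+m^{-2}\int|\nabla\varphi|^2d\pi\ .
\end{equation}

Let $\{z_i\}$ be a maximal $1$-separated subset of $\Omega\cap\{|\nabla J|<m\}$. Fix $R>2mL$, to be chosen in terms of $n$ and $L$, and let $B_i=B(z_i,R+1)$. On $B_i$ we have $|\nabla J|\leq m+L(R+1)$, which is less than $1/(L\eps)$ for small $\eps$. By Definition \ref{Def:Strong} and connectedness, either $\lmin(\nabla^2J)\geq1/L$ on all of $B_i$, or $\lmin(\nabla^2J)\leq-1/L$ on all of $B_i$.

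In the first case, strong convexity gives a local minimizer of $J$ in $B_i$. It must be $x^*/\eps$, so $J(z_i)\leq Lm^2/2$. For small $\eps$ this contradicts $z_i\in\Omega$. Hence the second case holds, and $J+|z-z_i|^2/(4L)$ has no local minimum in $B_i$. There is therefore a point $z_i'$ with
$$
|z_i'-z_i|=R\ ,\qquad J(z_i')\leq J(z_i)-R^2/(4L)\ .
$$
Integrating along segments parallel to $z_i'-z_i$, we get
$$
\int_{B(z_i,1)}\varphi^2dz\leq2\int_{B(z_i',1)}\varphi^2dz+2R^2\int_{B_i}|\nabla\varphi|^2dz\ .
$$
Insert the weight and use the bound for $|\nabla J|$ on $B_i$. This gives
$$
\int_{B(z_i,1)}\varphi^2d\pi\leq2e^{CR-R^2/(2L)}\int_{B_i}\varphi^2d\pi+C_R\int_{B_i}|\nabla\varphi|^2d\pi\ ,
$$
with $C$ independent of $R$. Each point lies in at most $(2R+3)^n$ of the balls $B_i$. Choose $R$ so that $2(2R+3)^ne^{CR-R^2/(2L)}\leq1/4$. Summing over $i$ and adding \eqref{Eq:Steep} proves the lemma. $\square$

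\

We can now give the precise form of the Main Result. Recall that
$$
\mathcal T_\sigma(\eps)=\sup\big\{\E T_x^\eps:\ F\in\mathcal F(n,L),\ |x-x^*|\leq L\big\}\ .
$$

\begin{theorem}\label{Thm:Main}
Let $n\geq17$, $L\geq L_0$ and $0<e_0\leq1$. The following statements hold for all sufficiently small $\eps$, with constants that depend only on $n,L,e_0,\sigma$.

(i) For every admissible $\sigma$,
$$
c\eps^{-2}\leq\mathcal T_\sigma(\eps)\leq\exp(C\eps^{-2})\ .
$$
The lower bound is attained by $F=F_\eps$ and $x=0$.

(ii) If $\sigma$ is a positive constant multiple of the identity, then $\mathcal T_\sigma(\eps)\leq C\eps^{-2}$.

(iii) If $\sigma=\sigma_*=\mathrm{diag}(H^2,1,\dots,1)$, then $\mathcal T_\sigma(\eps)\geq\exp(c\eps^{-2})$. More precisely, for $F=F_\eps$ and every $|x|\leq c$,
$$
\Prob\big(T_x^\eps\leq\exp(c\eps^{-2})\big)\leq\exp(-c\eps^{-2})\ .
$$

The upper bounds in (i) and (ii) hold for all $n\geq1$ and $L\geq1$.
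\end{theorem}

\textit{Proof.} \textit{Lower bounds.} Take $F=F_\eps$, which belongs to $\mathcal F(n,L)$ since these classes increase with $L$. By \eqref{Eq:Local}, $T_x^\eps$ is at least the exit time from $\mathcal R$.

Until that time $\theta$ has drift $-\eta_1\theta$ and noise of size $O(\eps)$. For small $c$, the generator applied to $\exp(c\theta^2/\eps^2)$ is bounded above by a constant. So, if $|\theta_0|\leq1/2$, the probability of an exit through $|\theta|=1$ by time $t$ is at most $C(1+t)\exp(-c\eps^{-2})$.

Until the same time, $X/\delta$ coincides with the solution of \eqref{Eq:Z} in which $\Sigma_t$ consists of the first $16$ rows of $H^{-1}\sigma(Y_t^\eps)$. For $x=0$, Theorem \ref{Thm:Trap}(ii) bounds the probability of an exit through $|X|=r_1$ by time $t$ by $C(1+t)\eps^2$. Taking $t=c\eps^{-2}$ gives $\Prob(T_0^\eps>t)\geq1/2$, which is the lower bound in (i).

For $\sigma=\sigma_*$, Theorem \ref{Thm:Trap}(iii) bounds this exit probability by
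$$
C(1+t)\exp\big((C|x|^2-cr_1^2)/\delta^2\big)\ .
$$
This proves (iii).

\textit{Upper bound in (i).} Let $d$ be the distance to $x^*$. The target set contains $\{d\leq e_0/L\}$. Outside this ball the generator acts on a function $\phi(d)$ as $b\phi'+\frac12\eps^2a\phi''$, where $a\geq a_0>0$. For small $\eps$ we have $b\leq2L$, and $b\leq-1/(2L)$ when $d\geq L$. Define $\phi$ by $\phi(0)=0$ and
$$
\phi'(d)=2L\Big(1+\exp\frac{9L(L-d)}{a_0\eps^2}\Big)\ .
$$
For $d\geq L$ the generator of $\phi$ is at most $-1$, since $\phi''<0$. For $e_0/L\leq d\leq L$ it is at most $8L^2-9L^2$ times the exponential, hence again at most $-1$. Dynkin's formula gives $\E T_x^\eps\leq\phi(L)\leq\exp(C\eps^{-2})$.

\textit{Upper bound in (ii).} After rescaling $\eps$ we may take $\sigma=I$. In the notation of Lemma \ref{Lm:Gap}, the process $Y^\eps/\eps$ has drift $-\nabla J$ and unit noise, and $T_x^\eps$ is its exit time from $\Omega$. The killed semigroup $P_t^\Omega$ is self-adjoint on $L^2(\Omega,\pi)$. Its Dirichlet form is the closure of $\frac12\int|\nabla\varphi|^2d\pi$ on $C_c^\infty(\Omega)$. By Lemma \ref{Lm:Gap}, $\|P_t^\Omega\|\leq e^{-ct}$.

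Let $\gamma$ be the standard Gaussian density. By the formulas of Girsanov and It\^o, the transition density at time $1$ is at most $e^{nL/2}e^{J(z)-J(z')}\gamma(z'-z)$. For $z=x/\eps$, the Markov property and the Cauchy--Schwarz inequality give
$$
\Prob(T_x^\eps>t+1)\leq Ce^{J(z)}\|P_t^\Omega1\|_{L^2(\pi)}\leq Ce^{J(z)-ct}\pi(\R^n)^{1/2}\ .
$$
Here $J(z)\leq L^2\eps^{-2}$. Definition \ref{Def:Class}(iii) gives $F-F(x^*)\geq(d-L)_+/L$, so $\pi(\R^n)\leq C\eps^{-n}$. Thus $\Prob(T_x^\eps>t+1)\leq\exp(C\eps^{-2}-ct)$, and $\E T_x^\eps\leq C\eps^{-2}$. $\square$

\

We have not tried to minimize the dimension $17$ or the constant $H$. We do not know whether exponential trapping is possible for every constant $\sigma$ such that $\sigma\sigma^T$ is not scalar. We close with the consequence for SGD.

\begin{corollary}\label{Cor:SGD}
Let $n\geq17$, $L\geq L_0$ and $0<e_0\leq1$, and let $\beta$ be small.

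(i) Consider the expected time for \eqref{Eq:SGD} to reach $\{F\leq F(x^*)+e_0\}$. Its supremum over $F\in\mathcal F(n,L)$ and $|X_0-x^*|\leq L$ is $\Theta(\beta^{-2})$ for $\sigma=I$, and is $\exp(\Theta(\beta^{-1}))$ for $\sigma=\sigma_*$.

(ii) Let $F=F_{\sqrt\beta}$, let $\xi_m$ be independent standard Gaussian vectors, and let
$$
x_{m+1}=x_m-\beta\big(\nabla F(x_m)+\sigma_*\xi_m\big)\ ,\qquad x_0=0\ .
$$
With probability at least $1-e^{-c/\beta}$, we have $F(x_m)\geq F(x^*)+2$ for all $m\leq e^{c/\beta}$.
\end{corollary}

\textit{Proof.} Part (i) is Theorem \ref{Thm:Main} after the time change.

For (ii), write $\xi_m=-(W_{(m+1)\beta}-W_{m\beta})/\sqrt\beta$. The iteration is then the Euler scheme with step $\beta$ for \eqref{Eq:SDE}, with $\eps=\sqrt\beta$. Until it leaves $\mathcal R$, its coordinate $\theta$ agrees with a centered Gaussian autoregression of variance $O(\beta)$. That sequence reaches modulus $1$ at a given step with probability at most $2e^{-c/\beta}$.

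Until the same time, $X/\delta$ agrees with the Euler scheme for \eqref{Eq:Z}. Let $m_1=\lceil T_1/\beta\rceil$, and let $\omega_\beta$ be the modulus of continuity of $W$ on $[0,T_1+1]$ at scale $\beta$. By \eqref{Eq:Compare}, $Z$ moves by at most $C\beta(\bar\rho_0+W^*)+C\omega_\beta$ during any subinterval of length $\beta$. By the discrete Gronwall inequality, a bound of the same form holds for the error of the scheme during $m_1$ steps.

We have $\omega_\beta\leq2W^*$ and $\E\omega_\beta^2\to0$. By \eqref{Eq:PsiLip}, for small $\beta$ the inequalities \eqref{Eq:Three} and \eqref{Eq:Block} therefore hold for a block of $m_1$ steps, with constants independent of $\beta$. The rest of the proof of Theorem \ref{Thm:Trap}(iii) used only these inequalities and the Markov property. So the scheme reaches $|Z|\geq r_1/\delta$ during a given block with probability at most $Ce^{-c/\beta}$. A union bound and \eqref{Eq:Local} finish the proof. $\square$

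\end{document}
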